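# The Optimal View-Aggregation Gain with Limited Channel Knowledge in Integrated Sensing and Edge AI

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *integrated sensing and edge AI* (ISEA), a server classifies an object from features that $K$ sensors send over a shared channel. *Over-the-air computation* (AirComp) makes the sensing uncertainty fall exponentially in $K$, provided that the sensors know their channels. We determine, up to constant factors in the exponent, the least uncertainty $U^\star$ of any scheme whose sensors have $B$ bits of channel knowledge and feedback in total. The features follow a Gaussian mixture with bounded discriminant gains, and a fixed fraction of the sensors is informative for each pair of classes. The channel has Rayleigh block fading known to an $N$-antenna server. There are $T$ slots, at least one per pair of classes, and a peak energy constraint with signal-to-noise ratio (SNR) $\gamma$ bounded away from zero. With $D=NT$, and up to an additive constant,

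$$\log(1/U^\star)\asymp\min\Big\{K,\ B+D\log(2+D\gamma)+D\sqrt{\log K}\Big\}.$$

The converse covers nonlinear encoders and interactive feedback. At fixed SNR, exponential decay is possible exactly when $B+D\log K=\Omega(K)$. Once $D\gg K/\log K$, the centralized exponent is attained with no channel knowledge at the sensors. These two conclusions also hold under an average energy constraint. For two classes with common discriminant gain $G$, fixed $N,T,B,\gamma$ and the peak constraint, we obtain the sharp asymptotics $U^\star=\exp\{-(1+o(1))D\sqrt{2G\log K}\}$.

## I. Introduction

Multi-view sensing improves inference by combining observations of one object from many positions. In ISEA, the sensors extract features locally and upload them to an edge server. The uplink becomes the bottleneck as their number grows. AirComp addresses this by letting the channel add the features, so that transmission time need not grow with the number of sensors.

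Chen, Letaief and Huang [1] analyzed the end-to-end (E2E) performance of such a system. They derived an exponential decay of sensing uncertainty in the number $K$ of views, with and without AirComp. They also compared AirComp with analog orthogonal access and placed the crossing point near $N=K$ antennas. Their AirComp scheme needs each sensor to invert its own channel. When that knowledge comes from feedback, its cost grows linearly in $K$, which offsets the advantage of AirComp [2].

The same tension appears in distributed detection. Coherent superposition can attain the centralized error exponent [3]. Under zero-mean fading unknown to the sensors, type-based access loses exponential decay [4], and amplify-and-forward has exponent zero for every fixed array [5]. Coarse phase correction at every sensor restores exponential decay [6]. Noncoherent on–off signaling is studied in [7]. For data transmission, joint decoding can recover $K$ uncoded users with a vanishing number of antennas per user [8].

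These analyses concern particular families of transmitters. They do not exclude a learned encoder or an adaptive protocol that obtains the full gain with little channel knowledge. Three questions therefore remain.

1. **(Optimal Aggregation Gain)** *What is the least uncertainty over all schemes, given the numbers of sensors, antennas, slots and bits of channel knowledge?*
2. **(Necessity of AirComp)** *When is transmitter channel knowledge necessary for exponential decay, and when is it unnecessary?*
3. **(Blind Aggregation)** *What can a fixed array gain from many sensors that know nothing about their channels?*

We use the feature model, fading model and metric of [1], and optimize over all encoders, feedback rules and receivers. The results below assume bounded discriminant gains, a fixed fraction of informative sensors and one slot for each pair of classes, and SNR bounded away from zero.

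- **Aggregation Law.** Under a peak energy constraint, Main Result 1 gives the order of $\log(1/U^\star)$ uniformly in $K,N,T,B,\gamma$. One bit of channel knowledge is worth a constant number of views. Under an average energy constraint, the same law holds whenever $B+NT$ is at least a fixed power of $K$.

- **Crossing Point.** At fixed SNR, Main Result 2 places the crossing point over all schemes at $NT\asymp K/\log K$. Well below this scale, exponential decay requires $\Omega(K)$ bits. Well above it, channel knowledge at the sensors does not improve the exponent.

- **Fixed Arrays.** For two classes, equal discriminant gains and the peak constraint, Main Result 3 gives the exact leading term. With a bounded number of bits, the optimal uncertainty vanishes, but more slowly than every power of $K$.

The main contribution is the converse. We know of no earlier one that covers arbitrary encoders with a budget on channel knowledge. It rests on Borell's reverse hypercontractive inequality [9], [10], applied to the signs of the fading vectors, and on Esseen's method for concentration functions [11]. Reverse hypercontractivity has been used for other converses [12], and interactive lower bounds for the related problem of estimating correlations appear in [13]. Our achievability schemes adapt known ideas: coarse phase correction [6], joint decoding [8], and censoring with energy detection [7], [14].

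Section II describes the model. Sections III and IV give the converse and the matching schemes. Section V derives the crossing point and the fixed-array asymptotics. Longer proofs are in the Appendix.

## II. System, Models, and Metrics

Logarithms are natural, $B$ is measured in bits, and $Q$ is the standard Gaussian tail function.

### A. Multi-View Sensing Model

The class $\ell$ is uniform on $\{1,\dots,L\}$, with $L\ge2$. Given $\ell$, the $K\ge2$ sensors observe independent features $\mathbf f_k\sim\mathcal N(\mathbf P_k\boldsymbol\mu_\ell,\mathbf C)$. The centroids $\boldsymbol\mu_\ell$, observation matrices $\mathbf P_k$ and covariance $\mathbf C\succ0$ are known. The local discriminant gain is

$$G_k(\ell,\ell')=\|\mathbf C^{-1/2}\mathbf P_k(\boldsymbol\mu_\ell-\boldsymbol\mu_{\ell'})\|^2 .$$

We make two assumptions.

- **(A1)** All gains are at most $\overline G$.
- **(A2)** For each pair $\ell\neq\ell'$, at least $\eta K$ sensors have $G_k(\ell,\ell')\ge\underline G$, where $\eta,\underline G>0$.

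### B. Multi-Access Model

In slot $t=1,\dots,T$, the server receives

$$\mathbf y_t=\sum_{k=1}^K\mathbf h_kx_{k,t}+\mathbf z_t ,$$

where all $\mathbf h_k$ and $\mathbf z_t$ are independent $\mathcal{CN}(\mathbf 0,\mathbf I_N)$ vectors. The server knows $\mathbf H=[\mathbf h_1,\dots,\mathbf h_K]$. Write $\mathbf Y=[\mathbf y_1,\dots,\mathbf y_T]$ and $D=NT$.

*1) Channel knowledge.* A scheme with budget $B$ has the following parts, where $B_0+B_1\le B$.

- All nodes share side information $S$ with $I(\mathbf H;S)\le B_0$ bits. The pair $(\mathbf H,S)$ is independent of the class, features and noise. Channel estimates and any randomization are included in $S$.
- Before slot $t$, the server broadcasts a message $w_t$ determined by $(\mathbf H,S,\mathbf y_1,\dots,\mathbf y_{t-1})$. The transcript $w=(w_1,\dots,w_T)$ always lies in a fixed set of at most $2^{B_1}$ elements.
- The symbol $x_{k,t}$ is any measurable function of $(\mathbf f_k,S,w_1,\dots,w_t)$.

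The budget measures information, however acquired. Ideal reciprocity corresponds to $B=\infty$. We call a scheme *blind* if $B=0$.

*2) Energy.* Let $\mathbf x_k^w(\mathbf f_k,S)\in\mathbb C^T$ be the signal of sensor $k$ for a fixed transcript $w$. The *peak constraint* is $\|\mathbf x_k^w\|^2\le T\gamma$ for all arguments. The *average constraint*, modeled on that of [1], requires this only in expectation over $\mathbf f_k$, for every fixed $w$ and $S$. Throughout, $\gamma\ge\gamma_0>0$. Our last assumption is:

- **(A3)** $T\ge L(L-1)/2$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $L,\overline G,\underline G,\eta,\gamma_0$. They may change from line to line.

### C. E2E Performance Metric

The sensing uncertainty $U$ is the conditional entropy of $\ell$ given $(\mathbf Y,\mathbf H,S)$. Its infimum over all schemes is $U^\star$ under the peak constraint and $U^\star_{\rm av}\le U^\star$ under the average constraint. The error probability $P_e$ of the best classifier satisfies

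$$P_e\le U\le P_e\log(eL/P_e). \tag{1}$$

The left side holds because an entropy is at least one minus the largest probability. The right side is Fano's inequality. Giving all features to the server yields the centralized bound

$$P_e\ge\frac2L\,Q\Big(\tfrac12\sqrt{\textstyle\sum_kG_k(\ell,\ell')}\Big)\qquad\text{for all }\ell\ne\ell'. \tag{2}$$

## III. Limits on the Aggregation Gain

Suppose a sensor chooses between two signals. After their midpoint is subtracted, changing the choice has the same effect as flipping the sign of its channel. A change of class therefore acts as random noise on the channel signs. Reverse hypercontractivity limits how much such noise can reduce the probability of an event.

### A. A Change-of-Measure Inequality

In this subsection and Appendices A–C, $Z\sim\mathcal N(0,I_n)$, $A\ge1$ and $\Theta=(2nA)^n$. Constants there depend only on $\rho$ or $\alpha$, when these appear. Any factor $C^n$ is at most a constant power of $\Theta$.

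Equip $\{\pm1\}^m$ with the uniform measure. Call $\sigma'$ a *$\rho$-correlated copy* of $\sigma$ if, given $\sigma$, its entries are independent signs with means $\rho\sigma_k$. The operator $\mathsf T_\rho u(\sigma)=\mathsf E[u(\sigma')\mid\sigma]$ is self-adjoint, and $\mathsf T_\rho\mathsf T_r=\mathsf T_{\rho r}$.

**Lemma 1 (Reverse Hypercontractivity).** If $0<|\rho|<1$ and $0\le u\le M$, then

$$\langle u,\mathsf T_\rho u\rangle\ge M^{2-s}(\mathsf Eu)^s,\qquad s=\frac{2}{1-|\rho|}.$$

*Proof.* By [10, Cor. 3.3], $\langle u,\mathsf T_\rho v\rangle\ge\|u\|_p\|v\|_p$ for $u,v\ge0$, $0<\rho<1$ and $p=1-\rho$. Replacing $v(\sigma)$ by $v(-\sigma)$ covers negative $\rho$, with $p=1-|\rho|$. Finally, $\mathsf Eu^p\ge M^{p-1}\mathsf Eu$. ∎

**Lemma 2 (Density Bound).** Let $\xi_k\in\mathbb R^n$ be finitely many independent random vectors with $\|\xi_k\|\le A$, and let $\Sigma=\sum_k\operatorname{Cov}(\xi_k)$. The density of $\sum_k\xi_k+Z$ is everywhere at most

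$$\Theta^{C}\int_{\|t\|\le1/(2A)}e^{-t^\top\Sigma t/4}\,dt\ \le\ \Theta^{C'}\det(I+\Sigma)^{-1/2}.$$

*Proof.* See Appendix A.

**Lemma 3 (Two-Point Signals).** Let $\nu=\sum_j\xi_j+Z$ be as in Lemma 2, with $\Sigma_0=\sum_j\operatorname{Cov}(\xi_j)$, and let $M_0$ be the supremum of its density. Fix vectors $v_1,\dots,v_m$ of norm at most $A$, and put

$$F(\sigma)=\sum_k\sigma_kv_k,\qquad\Sigma=\Sigma_0+\sum_kv_kv_k^\top .$$

Let $\sigma$ be uniform and $\sigma'$ a $\rho$-correlated copy, with $0<|\rho|<1$ and $(\sigma,\sigma')$ independent of $\nu$. For any measurable set $\mathcal A$, put $p=\Pr[(\sigma,F(\sigma)+\nu)\in\mathcal A]$. Then

$$\Pr[(\sigma,F(\sigma')+\nu)\in\mathcal A]\ge\frac{\Theta^{-C}p^{C}}{M_0\sqrt{\det(I+\Sigma)}} .$$

*Proof.* See Appendix B.

The exponent of the denominator is exactly one. This is what yields the sharp constant in Main Result 3. The next proposition extends the lemma to arbitrary encoders.

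**Proposition 1 (Change of Measure).** Let $0<\alpha\le1/2$ and $\Lambda\ge1$. For $k=1,\dots,K$, let $P_k,R_k$ be probability measures and $V_k$ a measurable map into $\mathbb R^n$ such that

$$\alpha R_k\le P_k\le\Lambda R_k,\qquad P_k(\|V_k\|>A)\le\frac{\alpha}{2K}.$$

Let $Y=\sum_k\sigma_kV_k(X_k)+Z$, where the $\sigma_k$ are uniform signs and all $\sigma_k$, $X_k$ and $Z$ are independent. Write $\mathsf P$ and $\mathsf R$ for the laws of $(\sigma,Y)$ when $X_k\sim P_k$ and $X_k\sim R_k$, respectively. There is $\kappa=\kappa(\alpha)\ge1$ such that every measurable set $\mathcal A$ satisfies

$$\mathsf P(\mathcal A)\ge\Lambda^{-n/2}\,\Theta^{-\kappa}\,\mathsf R(\mathcal A)^{\kappa}.$$

*Proof.* See Appendix C.

### B. Converse for All Schemes

We apply Proposition 1 with a reference law $R_k$ shared by two classes. Under that law, some transcript and some decision occur together with probability $\Omega(2^{-B_1})$. The decision is wrong for one of the two classes.

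**Proposition 2 (Converse).** Suppose two distinct classes satisfy $G_k(\ell,\ell')\le G\le\overline G$ for all $k$. Under the peak constraint, every scheme with budget $B$ satisfies

$$\log\frac1{P_e}\le D\sqrt{2G\log K}+C\big[B+D\log(2+D\gamma)+D\log\log(3K)\big]. \tag{3}$$

Under the average constraint,

$$\log\frac1{P_e}\le C\big[B+D\log(2+D\gamma)+D\log K\big]. \tag{4}$$

Both bounds also hold for the error probability conditioned on any set of states $(\mathbf H,S)$ of probability at least $1/2$.

*Proof.* See Appendix D.

**Remark 1.** The last statement shows that the limit is not caused by rare deep fades. The proposition needs neither (A2) nor (A3).

## IV. Achieving the Aggregation Gain

### A. Reduction to Binary Tests

Let $J=L(L-1)/2$. We run one binary test for each pair of classes. Each test receives $T'=\lfloor T/J\rfloor$ slots, energy $T'\gamma$ per sensor, and $B'=\lfloor B/J\rfloor$ feedback bits. By (A3), $D'=NT'\ge D/(2J)$.

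The server outputs the class that wins all its tests, if there is one. The overall error is at most $L-1$ times the largest *test error*, meaning the error probability of a test when one of its two classes is true.

Fix a pair, labeled $0$ and $1$. By (A2), there are $K'=\lceil\eta K\rceil$ sensors with $d_k=\sqrt{G_k}\ge d=\sqrt{\underline G}$. Each reduces its feature affinely to a scalar $X_k$ with law $\mathcal N(0,1)$ under class $0$ and $\mathcal N(d_k,1)$ under class $1$. Its local decision $u_k=\operatorname{sign}(X_k-d_k/2)$ is correct with probability at least $(1+\delta)/2$, where $\delta=1-2Q(d/2)$.

### B. Three Access Schemes

All three schemes obey the peak constraint. Their errors are averaged over the fading.

**Lemma 4 (AirComp with One-Bit Feedback).** A test error of at most $Ce^{-c\min\{K',B'\}}$ is achievable.

*Proof.* See Appendix E.

**Lemma 5 (Blind Joint Decoding).** Fix an integer $q\ge2$ and reals $\epsilon,\vartheta>0$. There are $c_1,C_1>0$, depending only on these, with the following property. Suppose $D'\gamma\ge C_1$ and $m\le c_1D'\log(D'\gamma)$. Then $m$ blind sensors can each send an arbitrary $q$-ary symbol so that, with probability at least $1-e^{-\vartheta m}$, fewer than $\epsilon m$ symbols are decoded wrongly.

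*Proof.* See Appendix F.

**Lemma 6 (Blind Censoring).** A blind scheme achieves a test error of at most

$$\exp\Big\{-D'\Big[d\sqrt{2\log K'}-C\log(2D')-C\log\log(3K')\Big]\Big\}.$$

*Proof.* See Appendix G.

### C. Main Result

**Main Result 1 (Aggregation Law).** Assume (A1)–(A3), and define

$$\Phi=\min\Big\{K,\ B+D\log(2+D\gamma)+D\sqrt{\log K}\Big\}.$$

Under the peak constraint, for all $K\ge2$, $N\ge1$, $B\ge0$ and $\gamma\ge\gamma_0$,

$$\boxed{\,c\,\Phi-C\le\log(1/U^\star)\le C\,\Phi .\,}$$

The same bounds hold for $U^\star_{\rm av}$ whenever $B+D\ge K^\epsilon$ for a fixed $\epsilon>0$, with constants that also depend on $\epsilon$.

*Proof.* The upper bound follows from (1)–(3). For the lower bound, we treat the three terms separately.

First, Lemma 4 gives $\log(1/P_e)\ge c\min\{K,B\}-C$.

Second, apply Lemma 5 to the local decisions, with $q=2$, error fraction $\delta/4$, $\vartheta=1$ and $m=\min\{K',\lfloor c_1D'\log(D'\gamma)\rfloor\}$. The server takes a majority vote. By Hoeffding's inequality, the true sum has margin more than $\delta m/2$ in the correct direction, except with probability $e^{-\delta^2m/8}$. Fewer than $\delta m/4$ decoding errors cannot reverse it. Hence

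$$\log(1/P_e)\ge c\min\{K,D\log(2+D\gamma)\}-C. \tag{5}$$

If $D'\gamma<C_1$, then $D\log(2+D\gamma)$ is bounded and (5) holds trivially.

Third, let $C_2$ be a large constant. If $\sqrt{\log K}\ge C_2\log(2+D\gamma)$, Lemma 6 gives $\log(1/P_e)\ge cD\sqrt{\log K}-C$. Otherwise $D\sqrt{\log K}\le C_2D\log(2+D\gamma)$, and (5) covers this term.

The best of the three schemes thus gives $\log(1/P_e)\ge c\Phi-C$. By (1), the same holds for $U^\star$ and $U^\star_{\rm av}$.

It remains to prove the upper bound for $U^\star_{\rm av}$. If $D\ge K^{\epsilon/2}$, then $\log K\le C_\epsilon\log(2+D\gamma)$. Otherwise $D\log K\le C_\epsilon K^\epsilon\le C_\epsilon(B+D)$. In both cases, (1), (2) and (4) give the claim. ∎

## V. AirComp or Blind Access?

### A. Crossing Point

**Main Result 2 (Crossing Point).** Assume (A1)–(A3), fix $\gamma$, and let $K\to\infty$, with $N,T,B$ depending on $K$. The following hold for both $U^\star$ and $U^\star_{\rm av}$.

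(a) Exponential decay is characterized by

$$\boxed{\ \liminf\frac1K\log\frac1{U^\star}>0\iff\liminf\frac{B+D\log K}{K}>0 .\ }$$

(b) If $D\log K/K\to\infty$, then for every budget, including $B=0$,

$$\log\frac1{U^\star}=\frac18\min_{\ell\ne\ell'}\sum_kG_k(\ell,\ell')+o(K).$$

This is the performance of a server that observes all features directly.

*Proof.* (a) Suppose $(B+D\log K)/K\to0$ along a subsequence. Then $D\le K$ eventually, and (1) and (4) show that the exponent vanishes along it.

Conversely, suppose the ratio is bounded below. For each large $K$, either $B=\Omega(K)$ or $D=\Omega(K/\log K)$. In both cases $\Phi=\Omega(K)$, and Main Result 1 applies.

(b) The upper bound follows from (1) and (2). For the lower bound, fix $\epsilon>0$ and a pair of classes. Each of the $K$ sensors clips its log-likelihood ratio $\lambda_k$ to $[-b,b]$ and rounds it to a multiple $\hat\lambda_k$ of $\epsilon$. Here $b$ is a large multiple of $\epsilon$, chosen using only $\epsilon$ and $\overline G$. Under class $1$, $\mathsf Ee^{-\lambda_k/2}=e^{-G_k/8}$, so

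$$\mathsf Ee^{-\hat\lambda_k/2}\le e^{\epsilon/2-G_k/8}+e^{-b/2}\le e^{\epsilon-G_k/8}.$$

The symmetric bound holds under class $0$.

For large $K$, Lemma 5 applies with $m=K$, error fraction $\epsilon/b$ and $\vartheta=\overline G$. When decoding succeeds, the decoded sum is within $2\epsilon K$ of $\sum_k\hat\lambda_k$. The server uses its sign. By the Chernoff bound, the test error is at most

$$\exp\Big(2\epsilon K-\tfrac18\sum_kG_k\Big)+e^{-\overline GK}.$$

Apply (1) and let $\epsilon\to0$. ∎

**Remark 2.** For $D=o(K/\log K)$, AirComp with $\Theta(K)$ feedback bits gives exponential decay, and no scheme with $o(K)$ bits does. The regime $N=\omega K$ of [1] lies on the other side for every $\omega>0$. The crossing point $N\approx K$ in [1] compares two particular analog schemes, whereas ours optimizes over all schemes.

### B. Fixed Arrays

**Main Result 3 (Fixed-Array Asymptotics).** Let $L=2$ and $G_k=G>0$ for all $k$, and fix $N,T,\gamma$. Under the peak constraint, as $K\to\infty$,

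$$\boxed{\ \log(1/U^\star)=NT\sqrt{2G\log K}+O(B+\log\log K).\ }$$

*Proof.* The upper bound is (3). For the lower bound, use Lemma 6 with $D'=D$, $K'=K$ and $d=\sqrt G$. Passing from the error probability to the uncertainty by (1) costs $O(\log\log K)$. ∎

Thus, for $B=o(\sqrt{\log K})$, on–off signaling with an energy detector attains the optimal leading term. This receiver does not use $\mathbf H$.

## VI. Conclusion

Under the peak constraint and (A1)–(A3), the optimal aggregation gain is determined up to constants by three mechanisms: phase alignment, joint decoding, and reporting rare but highly informative views. No encoder or interactive protocol improves on the best of them in order.

Three problems remain open. The exact exponent is unknown when $B+D\log K$ is comparable to $K$. Under the average constraint with $B+D=K^{o(1)}$, our bounds can differ, because (4) contains $D\log K$. Finally, our joint decoder uses exhaustive search, and we make no claim about efficient receivers at the scale $D\asymp K/\log K$.

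## Appendix

### A. Proof of Lemma 2

Let $\|t\|\le1/(2A)$, and let $\xi_k'$ be an independent copy of $\xi_k$. Since $\cos x\le1-x^2/4$ on $[-1,1]$,

$$|\mathsf Ee^{i\langle t,\xi_k\rangle}|^2=\mathsf E\cos\langle t,\xi_k-\xi_k'\rangle\le1-\tfrac12t^\top\operatorname{Cov}(\xi_k)t .$$

The characteristic function of $\sum_k\xi_k$ therefore has modulus at most $e^{-t^\top\Sigma t/4}$ on this ball.

Put $b=1/(2A\sqrt n)$ and

$$\Psi(x)=\prod_{i=1}^n\Big(\frac{\sin(bx_i/2)}{bx_i/2}\Big)^2 .$$

This is the characteristic function of a density bounded by $b^{-n}$ and supported on $[-b,b]^n$, which lies in the ball. Also $\Psi\ge2^{-n}$ on $[-\frac12,\frac12]^n$. Taking expectations of translates of $\Psi$ shows that $\sum_k\xi_k$ lies in any axis-parallel unit cube with probability at most

$$(2/b)^n\int_{\|t\|\le1/(2A)}e^{-t^\top\Sigma t/4}\,dt .$$

Tile $\mathbb R^n$ by unit cubes, with one centered at the point where the density is evaluated. The suprema of the Gaussian kernel over these cubes sum to at most $2^n$. This proves the first bound.

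For the second, multiply the integrand by $e^{(1-\|t\|^2)/4}\ge1$ and integrate over $\mathbb R^n$. ∎

### B. Proof of Lemma 3

Assume $p>0$.

*1) Localization.* Let $O=F(\sigma)+\nu$ and $\tilde O=(I+\Sigma)^{-1/2}(O-\mathsf EO)$. Each coordinate $\tilde O_i$ has variance one. It is the sum of a centered Gaussian and independent centered terms bounded by $2A$. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathsf Ee^{\pm\tilde O_i/(2A)}\le e$.

Hence $O$ lies, with probability at least $1-p/2$, in the parallelepiped $\mathcal E$ defined by $\max_i|\tilde O_i|\le2A\log(4en/p)$. Using $(\log x)^n\le n!\,x$ for $x\ge1$, its volume satisfies

$$|\mathcal E|\le\Theta^Cp^{-1}\sqrt{\det(I+\Sigma)} . \tag{6}$$

Let $g_y(\sigma)$ be the density of $\nu$ at $y-F(\sigma)$, and put $u_y(\sigma)=g_y(\sigma)\mathbf 1_{\mathcal A}(\sigma,y)$. Then

$$\int_{\mathcal E}\mathsf Eu_y\,dy\ge p/2 . \tag{7}$$

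*2) Smoothing.* Put $r=\sqrt{(1+|\rho|)/2}$ and $\rho'=\rho/r^2$, so that $0<|\rho'|<1$. For fixed $\sigma$, the value $\mathsf T_rg_y(\sigma)$ is the density at $y$ of $F(\sigma'')+\nu$, where $\sigma''$ is an $r$-correlated copy of $\sigma$. The bounded summands of this vector have total covariance at least $(1-r^2)\Sigma$. Lemma 2 gives

$$0\le\mathsf T_ru_y\le\mathsf T_rg_y\le M:=\Theta^C\det(I+\Sigma)^{-1/2}. \tag{8}$$

*3) Reverse hypercontractivity.* We have $\mathbf 1_{\mathcal A}(\cdot,y)\ge u_y/M_0$ and $g_y\ge u_y$. The probability to be bounded is therefore

$$\int\langle\mathbf 1_{\mathcal A}(\cdot,y),\mathsf T_\rho g_y\rangle\,dy\ge\frac1{M_0}\int\langle\mathsf T_ru_y,\mathsf T_{\rho'}\mathsf T_ru_y\rangle\,dy\ge\frac{M^{2-s}}{M_0}\int_{\mathcal E}(\mathsf Eu_y)^s\,dy .$$

The last step is Lemma 1, with $s=2/(1-|\rho'|)>2$. By Jensen's inequality and (7), the right side is at least

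$$\frac{(p/2)^s}{M_0|\mathcal E|\,(M|\mathcal E|)^{s-2}} .$$

By (6) and (8), $M|\mathcal E|\le\Theta^C/p$. Applying (6) to the remaining factor $|\mathcal E|$ completes the proof. ∎

### C. Proof of Proposition 1

Put $p=\mathsf R(\mathcal A)>0$. Steps 1–3 assume $\|V_k\|\le A$ almost surely.

*1) Reduction to two-point signals.* Define the probability measure $R_k'=(P_k-\alpha R_k)/(1-\alpha)$. Independently for each $k$, draw $a_k\sim R_k$ and $b_k\sim R_k'$, and mark the sensor with probability $\alpha/2$. Generate $X_k$ as follows.

- A marked sensor takes a fresh sample from $R_k$, under both $\mathsf P$ and $\mathsf R$.
- Under $\mathsf R$, an unmarked sensor takes $a_k$.
- Under $\mathsf P$, an unmarked sensor takes $b_k$ with probability $\beta=(1-\alpha)/(1-\alpha/2)$, and $a_k$ otherwise.

This produces the required laws. Let $\Gamma$ consist of the marks, all pairs $(a_k,b_k)$, and the signs of the marked sensors. It has the same law under $\mathsf P$ and $\mathsf R$. Put

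$$m_k=\tfrac12\big(V_k(a_k)+V_k(b_k)\big),\qquad v_k=\tfrac12\big(V_k(a_k)-V_k(b_k)\big).$$

Given $\Gamma$,

$$Y=\sum_{k\text{ unmarked}}\sigma_km_k+\sum_{k\text{ unmarked}}\sigma_k'v_k+\nu,\qquad\nu=\sum_{k\text{ marked}}\sigma_kV_k(X_k)+Z .$$

Under $\mathsf R$, we have $\sigma'=\sigma$. Under $\mathsf P$, $\sigma'$ is a $\rho$-correlated copy of $\sigma$, with $\rho=1-2\beta\in(-1,-1/3]$. The first sum is a function of $\sigma$, so it can be absorbed into the event. Lemma 3 gives

$$\mathsf P(\mathcal A\mid\Gamma)\ge\frac{\Theta^{-C}\,\mathsf R(\mathcal A\mid\Gamma)^C}{M_0\sqrt{\det(I+\Sigma)}}, \tag{9}$$

where $M_0$ and $\Sigma$ depend on $\Gamma$ and we may take $C\ge1$.

*2) Two moment bounds.* Let $\Omega_k$ be the covariance of $V_k$ under $R_k$, and put $\bar\Sigma=\sum_k\Omega_k$. Then $\Sigma_0$ is the sum of $\Omega_k$ over the marked sensors.

For $\|t\|\le1/(2A)$ we have $t^\top\Omega_kt\le1/4$. Using $1-e^{-x}\ge x/2$ on $[0,1]$,

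$$\mathsf Ee^{-t^\top\Sigma_0t/4}=\prod_k\Big[1-\frac\alpha2\big(1-e^{-t^\top\Omega_kt/4}\big)\Big]\le e^{-\alpha t^\top\bar\Sigma t/16}.$$

Take expectations in the first bound of Lemma 2 and integrate as in Appendix A. This gives

$$\mathsf EM_0\le\Theta^C\det(I+\bar\Sigma)^{-1/2}. \tag{10}$$

Next, $R_k'\le2\Lambda R_k$. Centering both terms of $v_k$ at the $R_k$-mean of $V_k$ gives

$$\mathsf Ev_kv_k^\top\preceq\tfrac14(1+2\Lambda)\Omega_k\preceq\Lambda\Omega_k .$$

For any fixed $W\succ0$ and random vector $v$,

$$\mathsf E\det(W+vv^\top)=\det(W)\big(1+\operatorname{tr}(W^{-1}\mathsf Evv^\top)\big)\le\det(W+\mathsf Evv^\top).$$

Apply this successively to the independent vectors $v_k$. Since $\Sigma\preceq\bar\Sigma+\sum_{k=1}^Kv_kv_k^\top$, we obtain

$$\mathsf E\det(I+\Sigma)\le(2\Lambda)^n\det(I+\bar\Sigma). \tag{11}$$

*3) Averaging.* By (10), (11) and Markov's inequality, there is a set $\mathcal G$ of values of $\Gamma$, of probability at least $1-p/2$, on which

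$$M_0\sqrt{\det(I+\Sigma)}\le(4/p)^{3/2}\,\Theta^C\Lambda^{n/2}.$$

Moreover, $\mathsf E[\mathbf 1_{\mathcal G}\mathsf R(\mathcal A\mid\Gamma)]\ge p/2$. Averaging (9) over $\mathcal G$ and applying Jensen's inequality proves the bounded case.

*4) Large signals.* In general, let $\mathcal K=\{k:\|V_k(X_k)\|>A\}$, and let $\Xi$ consist of $\mathcal K$ and $(X_k,\sigma_k)_{k\in\mathcal K}$. Under either law, each sensor belongs to $\mathcal K$ with probability at most $1/(2K)$. Two facts follow:

- The law of $\Xi$ under $\mathsf P$ is at least $\frac12\alpha^{|\mathcal K|}$ times its law under $\mathsf R$.
- $\mathsf E_{\mathsf R}\,\alpha^{-|\mathcal K|}\le e^{1/(2\alpha)}$.

Given $\Xi$, the sensors in $\mathcal K$ contribute a fixed shift. The conditioned laws of the others satisfy the bounded hypotheses with $\alpha/2$ and $2\Lambda$. By Markov's inequality, $\alpha^{|\mathcal K|}\ge\frac p2e^{-1/(2\alpha)}$ outside a set of $\mathsf R$-probability $p/2$. Apply the bounded case conditionally and average as in Step 3. ∎

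### D. Proof of Proposition 2

*1) A common reference law.* Let $p_k,p_k'$ be the feature densities under the two classes. The log-likelihood ratio $\log(p_k'/p_k)$ has law $\mathcal N(\mp G_k/2,G_k)$ under them. Put

$$\lambda=G/2+\sqrt{2G\log(2K)},\qquad\mathcal X_k=\{|\log(p_k'/p_k)|\le\lambda\}.$$

Under either class, $\mathcal X_k$ has probability at least $1-1/(2K)$.

Let $R_k$ have density $\min(p_k,p_k')\mathbf 1_{\mathcal X_k}/z_k$, where $z_k$ normalizes it. If $G_k=0$, then $z_k=1$. Otherwise, with $d_k=\sqrt{G_k}$, we have $\lambda/d_k\ge1$ and

$$z_k=2\Big[Q\Big(\frac{d_k}2\Big)-Q\Big(\frac{d_k}2+\frac\lambda{d_k}\Big)\Big]\ge\alpha:=Q\Big(\frac{\sqrt{\overline G}}2\Big)-Q\Big(\frac{\sqrt{\overline G}}2+1\Big).$$

Note that $0<\alpha\le1/2$. Let $P_k$ be either class law conditioned on $\mathcal X_k$. Since $z_k$ is at most the probability of $\mathcal X_k$ under either class,

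$$\alpha R_k\le P_k\le e^\lambda R_k .$$

The true joint law of the features is at least $\frac12\prod_kP_k$.

*2) Fixing the transcript.* Let $\imath$ be the logarithm of the density of $(\mathbf H,S)$ with respect to the product of its marginals. Then $\Pr(\imath<-3)\le e^{-3}$ and $\mathsf E\max(\imath,0)\le B_0+1$. Put $a=2N+2\log(20K)$. By the Markov and Chernoff bounds, the conditions

$$-3\le\imath\le10(B_0+1),\qquad\max_k\|\mathbf h_k\|^2\le a \tag{12}$$

hold with probability at least $4/5$. Let $\mathcal O$ be any set of states of probability at least $1/2$. With probability at least $3/10$, the state lies in $\mathcal O$ and satisfies (12).

Run the scheme with independent features $\mathbf f_k\sim R_k$. Its decision always differs from at least one of the two classes. Hence there are one of these classes, say $\ell$, and a transcript $w$ for which the following set $\mathcal A$ has probability at least $\frac3{20}2^{-B_1}$:

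$$\mathcal A=\{(\mathbf H,S,\mathbf Y):\ (\mathbf H,S)\in\mathcal O,\ \text{(12) holds, the transcript is }w,\ \text{the decision is not }\ell\}.$$

Now freeze the encoders at $\mathbf x_k^w$. By induction on the slots, for all features and noise, the original system lands in $\mathcal A$ if and only if the frozen one does. We may therefore work with the frozen system. From now on, $P_k$ refers to class $\ell$.

*3) Removing the side information.* Replace the law of $(\mathbf H,S)$ by the product of its marginals, and mark the resulting probabilities by $\otimes$. Write $\mathsf R$ and $\mathsf P$ for the feature laws $\prod_kR_k$ and $\prod_kP_k$. By (12),

$$\mathsf R^\otimes(\mathcal A)\ge e^{-10(B_0+1)}\mathsf R(\mathcal A)\ge e^{-C(B+1)},\qquad\mathsf P(\mathcal A)\ge e^{-3}\mathsf P^\otimes(\mathcal A). \tag{13}$$

Under the product law, write $\mathbf h_k=\sigma_k\bar{\mathbf h}_k$. Here $\bar{\mathbf H}$ is Rayleigh, the $\sigma_k$ are independent uniform signs, and $\bar{\mathbf H},\sigma,S$ are independent. Condition on $(\bar{\mathbf H},S)$. The corresponding section of $\mathcal A$ is empty unless $\max_k\|\bar{\mathbf h}_k\|^2\le a$.

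Viewed in $\mathbb R^{2D}$, the matrix $\sqrt2\,\mathbf Y$ has the form in Proposition 1, with

$$V_k(\mathbf f)=\sqrt2\,\bar{\mathbf h}_k\,\mathbf x_k^w(\mathbf f,S)^\top,\qquad n=2D,\qquad\Lambda=e^\lambda .$$

Under the peak constraint, take $A^2=1+2aT\gamma$. Under the average constraint, $\mathsf E_{P_k}\|\mathbf x_k^w\|^2\le2LT\gamma$, so Markov's inequality permits $A^2=1+8aLT\gamma K/\alpha$.

Apply Proposition 1 and average over $(\bar{\mathbf H},S)$ by Jensen's inequality. With (13) and Step 1, the probability of an error with the state in $\mathcal O$ is at least

$$\frac1{2L}\mathsf P(\mathcal A)\ge e^{-D\lambda}\,(4DA)^{-2\kappa D}\,e^{-C(B+1)}.$$

Finally, $\lambda\le\sqrt{2G\log K}+C$. Under the peak constraint, $\log(4DA)\le C[\log(2+D\gamma)+\log\log(3K)]$. Under the average constraint, $\log(4DA)\le C[\log(2+D\gamma)+\log K]$. This proves (3) and (4). ∎

### E. Proof of Lemma 4

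Use $m=\min\{K',B'\}$ sensors and one slot. Let $g_k\sim\mathcal N(0,1/2)$ be the real part of the first entry of $\mathbf h_k$. The server broadcasts the $m$ signs of the $g_k$, and sensor $k$ sends $\sqrt{\gamma_0}\operatorname{sign}(g_k)u_k$.

The real part received at the first antenna is $\sqrt{\gamma_0}\sum_k|g_k|u_k+z$, with $z\sim\mathcal N(0,1/2)$. The server uses its sign. Under class $1$, with $\tau=\delta/2$,

$$\mathsf Ee^{-\tau|g_k|u_k}\le\mathsf E\cosh(\tau g_k)-\delta\tau\,\mathsf E|g_k|=e^{\delta^2/16}-\frac{\delta^2}{2\sqrt\pi}\le e^{-c}.$$

The Chernoff bound gives an error of at most $e^{\tau^2/(4\gamma_0)}e^{-cm}$. Class $0$ is symmetric. ∎

### F. Proof of Lemma 5

Set

$$c_1=\frac{\epsilon}{4(\vartheta+\log q)},\qquad C_1=\max\{e^{1/(2c_1)},16q^4\},\qquad b=2c_1N\log(D'\gamma).$$

Then $b\ge N$ and $\lceil m/T'\rceil\le b$. Divide the sensors into $T'$ groups of size at most $b$, one per slot. A sensor with symbol $j\in\{0,\dots,q-1\}$ sends $\sqrt{T'\gamma}\,j/q$ in its slot. The server uses minimum-distance decoding.

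Consider a competing symbol vector that differs from the true one in $e_t$ positions of group $t$. Let $\boldsymbol\Delta_t$ be the difference of the transmitted vectors in slot $t$. Since the groups have independent channels, the pairwise error probability is at most

$$\mathsf E\exp\Big(-\frac14\sum_t\|\mathbf H\boldsymbol\Delta_t\|^2\Big)\le\prod_t\Big(1+\frac{e_tT'\gamma}{4q^2}\Big)^{-N}.$$

By concavity and the choice of $b$ and $C_1$,

$$N\log\Big(1+\frac{e_tT'\gamma}{4q^2}\Big)\ge\frac{Ne_t}b\log\Big(1+\frac{D'\gamma}{4q^2}\Big)\ge\frac{e_t}{4c_1}.$$

A union bound over all competitors with $\sum_te_t\ge\epsilon m$ gives $q^me^{-\epsilon m/(4c_1)}=e^{-\vartheta m}$. ∎

### G. Proof of Lemma 6

We may assume that the bracket in the statement is positive. If $C$ is large enough, this forces $K'$ to exceed any prescribed constant and $T'\le\sqrt{K'}$.

Form $T'$ groups of $b=\lfloor K'/T'\rfloor$ sensors, one per slot, and choose $\tau\ge0$ with $Q(\tau)=1/b$. A sensor sends $\sqrt{T'\gamma}$ in its slot if $X_k>\tau$, and is silent otherwise. Let $n_t$ be the number of active sensors in slot $t$.

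Under class $0$, $\mathsf En_t=1$. Under class $1$, a change of measure gives

$$\mathsf En_t\ge bQ(\tau-d)\ge\mu:=e^{d\tau-d^2/2}.$$

The bound $Q(\tau)\ge(2\pi)^{-1/2}e^{-(\tau+1)^2/2}$ implies $\tau\ge\sqrt{2\log b}-3$. Consequently,

$$\log\mu\ge d\sqrt{2\log K'}-C'\log(2D'), \tag{14}$$

where $C'$ does not depend on the choice of $C$.

Put $a=D'\log K'\ge D'$. Positivity of the bracket and (14) give $\mu\ge8a$. By the Chernoff bound,

$$\Pr(n_t>a\mid0)\le e^{2-a},\qquad\Pr(n_t<\mu/2\mid1)\le e^{-\mu/8}\le e^{-a}.$$

Given the active sets, the received vectors are independent, with $\mathbf y_t\sim\mathcal{CN}(\mathbf 0,(1+T'\gamma n_t)\mathbf I_N)$. The server decides class $1$ when $\sum_t\|\mathbf y_t\|^2>4a(1+T'\gamma a)$.

Let $W$ be a sum of $D'$ independent unit exponentials. If all $n_t\le a$, the probability of deciding $1$ is at most

$$\Pr(W>4a)\le2^{D'}e^{-2a}\le e^{-a}.$$

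If all $n_t\ge\mu/2$, the probability of deciding $0$ is at most

$$\Pr(W\le x)\le x^{D'},\qquad x=8(1+1/\gamma_0)a^2/\mu .$$

The test error is therefore at most $x^{D'}+9T'e^{-a}\le x^{D'}+(9/K')^{D'}$. By (14), and since $K'$ is large, this has the stated form. ∎
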